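# A DIRECT PROOF OF THE HAMILTON-JACOBI-BELLMAN CHARACTERIZATION FOR MAYER PROBLEMS ON SQUARED HESSIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Mayer problem with continuous cost on a convex set whose interior carries a complete squared Hessian Riemannian metric, under Hermosilla's growth and Lipschitz conditions on the dynamics. We give a short proof of his theorem that, on the interior, the Value Function is the unique continuous viscosity solution of the Hamilton-Jacobi-Bellman equation. The proof needs no auxiliary control problem and quotes no result of viscosity theory. The original statement also asserts global uniform continuity. We show that this clause is false in general, and we prove it for bounded sets on whose boundary the dynamics vanish.

*2010 Mathematics Subject Classification.* 49L25, 49L20, 34A60.

*Key words and phrases.* Mayer problem, Value Function, State constraints, Legendre functions, Viscosity solutions.

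## 1. INTRODUCTION.

State constraints usually make it harder to identify a Value Function through its Hamilton-Jacobi-Bellman equation, because some information is needed at the boundary. Hermosilla [10, Theorem 6.1] found a class of problems for which none is needed. The constraint set is the closure of an open convex set $\Omega$, and the velocities are controlled by the derivatives of a Legendre function $g$ on $\Omega$.

His proof transports the problem to $\mathbb R^n$ by means of $\nabla g$, compares the two Value Functions through an interior approximation property, and transports the viscosity differentials back. The characterization itself is imported from [5, Proposition 4.7.10], which rests on the nonsmooth invariance theory of that book.

In this paper we prove the characterization directly. We extract from $g$ one scalar function $h$, with compact sublevel sets, which varies at rate at most $1$ along trajectories. A single differential equation then yields both the continuity of the Value Function and the viscosity inequalities. Uniqueness follows by doubling the variables with the barrier $1/(Nt-h(x))$. This one term takes care of the boundary of $\Omega$, of infinity and of the initial time, and it makes the inequality strict. Beyond calculus, we use only Carathéodory's existence theorem and Gronwall's Lemma. Optimal trajectories, weak compactness and invariance theorems play no role.

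The techniques are classical, and the simplification lies in their combination. The isometry property of $\nabla g$ comes from [1, 10]. The tracking of one trajectory by another is due to Filippov [9], and nearest-point selections are treated in [2]. Dynamic programming and the doubling of variables follow [7, 3]. Comparison on cones of dependence goes back to Crandall and Lions [7]; see also [11]. Lyapunov functions have served as a substitute for boundary conditions in [4, 12, 8], and our $h$ is the logarithmic containment function of [8] composed with $\nabla g$.

One clause of [10, Theorem 6.1] cannot be proved, namely that the Value Function is uniformly continuous on all of $\Omega$. Section 5 gives counterexamples. We prove uniform continuity on compact subsets of $\Omega$ in general, and on all of $\Omega$ when $\Omega$ is bounded and the dynamics vanish on its boundary. The rest of the theorem is proved in full, for a cost that is merely continuous. All references to [10] concern its first HAL version; we make no claim about the wording of the revised one.

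**1.1. Notation.** We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $\langle\cdot,\cdot\rangle$ for the inner product and $\overline{\mathbb B}$ for the closed unit ball. The Euclidean distance from a point $a$ to a set $S$ is $d(a,S)$. The horizon $T>0$ is fixed.

## 2. PRELIMINARIES.

**2.1. The Mayer problem.** Let $\Omega\subseteq\mathbb R^n$ be nonempty, open and convex. Let $g$ be a Legendre function (proper, lower semicontinuous, convex, essentially smooth and essentially strictly convex) with $\operatorname{int}(\operatorname{dom}g)=\Omega$. Put $G=\nabla^2g$ and let $F:\overline\Omega\rightrightarrows\mathbb R^n$. The hypotheses of [10, Theorem 6.1] on these data are the following.

- $(H_0)$ $g\in\mathcal C^3(\Omega)$, $G$ is positive-definite, and the metric $\langle G(x)u,G(x)v\rangle$ on $\Omega$ is geodesically complete. Its distance is denoted by $\operatorname{dist}_\Omega$.
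- $(H_1)$ $F$ has nonempty compact convex values, closed graph and linear growth.
- $(H_2)$ There is $c>0$ such that $|G(x)|\,|v|\le c\,(1+|\nabla g(x)|)$ for all $x\in\Omega$ and $v\in F(x)$.
- $(H_3)$ For each $R>0$ there is $L_R>0$ such that, for $x,x'\in\Omega$ of norm less than $R$,
$$G(x)F(x)\subseteq G(x')F(x')+L_R\operatorname{dist}_\Omega(x,x')\,\overline{\mathbb B}.$$

They are in force throughout, and $f:\overline\Omega\to\mathbb R$ is continuous. A *trajectory* is a locally absolutely continuous arc $X$ in $\overline\Omega$ with $\dot X\in F(X)$ a.e. The Value Function is
$$V(\tau,x)=\inf\{f(X(T))\mid X\text{ is a trajectory on }[\tau,T],\ X(\tau)=x\}.$$

**2.2. Viscosity solutions.** Set $H(x,p)=\min_{v\in F(x)}\langle v,p\rangle$ and consider
$$u_\tau+H(x,u_x)=0\quad\text{on }(0,T)\times\Omega. \tag{1}$$

A vector $\zeta$ belongs to $\partial^Du(z)$ (resp. $\partial_Du(z)$) if $\zeta=\nabla\psi(z)$ for a continuous function $\psi$, differentiable at $z$, such that $u-\psi$ has a local maximum (resp. minimum) at $z$.

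**Definition 2.1.** *A continuous function $u:[0,T]\times\Omega\to\mathbb R$ is a viscosity solution of (1) if, at every $(\tau,x)\in(0,T)\times\Omega$,*
$$\theta+H(x,p)\ge0\qquad\forall(\theta,p)\in\partial^Du(\tau,x), \tag{2}$$
$$\theta+H(x,p)\le0\qquad\forall(\theta,p)\in\partial_Du(\tau,x). \tag{3}$$

**2.3. Carathéodory's theorem.** We use it in the following form [6, Chapter 2]. Let $b:[0,\infty)\times\Omega\to\mathbb R^n$ be measurable in $s$, continuous in $y$ and bounded on compact sets. For each $x\in\Omega$, the equation $\dot Y=b(s,Y)$ has a solution with $Y(0)=x$ which either exists on $[0,\infty)$, or exists on a bounded interval and is contained in no compact subset of $\Omega$.

## 3. PROPERTIES OF THE DYNAMICS.

**3.1. Two estimates.** The next lemma contains everything the proof needs from the Legendre function.

**Lemma 3.1.**

a. *There is $h\in\mathcal C^1(\Omega)$ with $h\ge1$ such that every set $K_r=\{x\in\Omega\mid h(x)\le r\}$ is compact and*
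$$|\langle\nabla h(x),v\rangle|\le1\qquad\forall x\in\Omega,\ v\in F(x). \tag{4}$$

b. *For every compact $K\subseteq\Omega$ there is $L>0$ such that, for $x,x'\in K$ and $v\in F(x)$,*
$$|v|\le L,\qquad d(v,F(x'))\le L|x-x'|. \tag{5}$$
*In particular, $|H(x,p)-H(x',p)|\le L|p|\,|x-x'|$ for $x,x'\in K$.*

*Proof.* (a) Since $G$ is positive-definite and $\Omega$ is convex, $\nabla g$ is a diffeomorphism onto an open set. Its differential is $G$, so it is an isometry onto that set with the Euclidean metric. By completeness the image contains every line through any of its points, hence equals $\mathbb R^n$. Therefore
$$h=1+\tfrac1{3c}\log(1+|\nabla g|^2)$$
has compact sublevel sets. With $y=\nabla g(x)$, $(H_2)$ gives
$$|\langle\nabla h(x),v\rangle|=\frac{2\,|\langle y,G(x)v\rangle|}{3c\,(1+|y|^2)}\le\frac23\cdot\frac{|y|+|y|^2}{1+|y|^2}\le1.$$

(b) We may assume that $K$ is convex. On $K$, the maps $F$ and $G^{-1}$ are bounded, while $G$ and $\nabla g$ are Lipschitz. Also $\operatorname{dist}_\Omega(x,x')=|\nabla g(x)-\nabla g(x')|$ by the isometry. So $(H_3)$ provides $v'\in F(x')$ with $|G(x)v-G(x')v'|\le C|x-x'|$, where $C$ depends only on $K$. Now (5) follows from
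$$v-v'=G(x')^{-1}\big[(G(x')-G(x))v+G(x)v-G(x')v'\big].\qquad\square$$

**3.2. Trajectories.** Let $S(x)$ be the set of trajectories on $[0,\infty)$ with $X(0)=x$.

**Lemma 3.2.** *Let $x\in\Omega$.*

a. *Every trajectory with $X(0)=x$ stays in $\Omega$ and satisfies $|h(X(s))-h(x)|\le s$.*

b. *For every measurable $a:[0,\infty)\to\mathbb R^n$ there is $Y\in S(x)$ with $|\dot Y-a|=d(a,F(Y))$ a.e.*

*Proof.* (a) By (4), the inequality holds as long as $X$ stays in $\Omega$. Before a first exit time $\sigma$, the arc would thus lie in the compact set $K_{h(x)+\sigma}\subseteq\Omega$. Then $X(\sigma)\in\Omega$, which is absurd.

(b) Let $P(y,\xi)$ be the point of the compact convex set $F(y)$ nearest to $\xi$. If $(y_k,\xi_k)\to(y,\xi)$ in $\Omega\times\mathbb R^n$, then by (5) the sequence $P(y_k,\xi_k)$ is bounded, and its cluster points lie in $F(y)$ at distance $d(\xi,F(y))$ from $\xi$. Hence $P$ is continuous. Apply Carathéodory's theorem to $\dot Y=P(Y,a(s))$. By (a), the solution exists on $[0,\infty)$. $\square$

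In particular $S(x)\neq\emptyset$, and any trajectory on a compact interval that starts in $\Omega$ can be prolonged indefinitely. As the system is autonomous,
$$V(\tau,x)=\inf_{X\in S(x)}f(X(T-\tau))\qquad\text{on }[0,T]\times\Omega. \tag{6}$$
Concatenation and restriction of trajectories give, for $X\in S(x)$ and $0\le s\le T-\tau$,
$$V(\tau,x)\le V(\tau+s,X(s))\le f(X(T-\tau)). \tag{7}$$

## 4. CHARACTERIZATION OF THE VALUE FUNCTION.

**4.1. Continuity and viscosity inequalities.** We apply Lemma 3.2(b) twice, first with $a$ the velocity of a trajectory and then with $a$ constant.

**Proposition 4.1.** *The function $V$ is a viscosity solution of (1). Moreover, let $r\geq1$, let $L$ be the constant in (5) for $K_{r+T}$, and let $\omega$ be the modulus of continuity of $f$ on $K_{r+T}$. Then, on $[0,T]\times K_r$,*
$$|V(\tau,x)-V(\tau',x')|\le\omega\big(e^{LT}|x-x'|+L|\tau-\tau'|\big). \tag{8}$$

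*Proof.* Trajectories starting in $K_r$ remain in $K_{r+T}$ up to time $T$. So $V$ is finite, and (5) applies along them.

Given $X\in S(x)$, take $Y\in S(x')$ from Lemma 3.2(b) with $a=\dot X$. Then $|\dot Y-\dot X|\le L|Y-X|$ a.e. on $[0,T]$, and Gronwall's Lemma yields
$$|Y(T-\tau')-X(T-\tau)|\le e^{LT}|x-x'|+L|\tau-\tau'|.$$
By (6) and symmetry we obtain (8). Hence $V$ is continuous on $[0,T]\times\Omega$.

Now fix $(\tau,x)\in(0,T)\times K_r$. Let $(\theta,p)\in\partial^DV(\tau,x)$ and $v\in F(x)$, and take $Y\in S(x)$ from Lemma 3.2(b) with $a\equiv v$. Then $|\dot Y(s)-v|\le L|Y(s)-x|\le L^2s$, so $Y(s)=x+sv+O(s^2)$. By (7),
$$0\le V(\tau+s,Y(s))-V(\tau,x)\le s\,(\theta+\langle p,v\rangle)+o(s).$$
As $v\in F(x)$ is arbitrary, (2) follows.

Let $(\theta,p)\in\partial_DV(\tau,x)$. For each small $s>0$ choose $X\in S(x)$ with $f(X(T-\tau))\le V(\tau,x)+s^2$. For a.e. $t\le s$ we have $\langle p,\dot X(t)\rangle\ge H(X(t),p)\ge H(x,p)-L^2|p|s$. Hence, by (7),
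$$s^2\ge V(\tau+s,X(s))-V(\tau,x)\ge s\theta+\langle p,X(s)-x\rangle+o(s)\ge s\,(\theta+H(x,p))+o(s).$$
The remainders are uniform in $X$ because $|X(s)-x|\le Ls$. This proves (3). $\square$

**4.2. Uniqueness.** The following comparison requires no growth or boundary condition.

**Proposition 4.2.** *Let $u,w$ be continuous on $[0,T]\times\Omega$, with $u$ satisfying (2) and $w$ satisfying (3). If $u(T,\cdot)\le w(T,\cdot)$, then $u\le w$.*

*Proof.* Suppose that $u>w$ at some $z_0=(t_0,x_0)$. By continuity we may take $t_0>0$. Choose $N\ge2$ with $Nt_0>h(x_0)$, and set
$$\rho(t,x)=Nt-h(x),\qquad Q=\{z\in[0,T]\times\Omega\mid\rho(z)\ge0\},\qquad\tilde u=u-\delta/\rho,$$
where $\delta>0$ is so small that $\tilde u(z_0)>w(z_0)$. The set $Q$ is compact, being closed in $[0,T]\times K_{NT}$. With the value $-\infty$ where $\rho=0$, the function $\tilde u$ is upper semicontinuous on $Q$. Let $m=\max_Q(\tilde u-w)>0$.

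For $k\in\mathbb N$, let $z_k=(t_k,x_k)$ and $z_k'=(t_k',x_k')$ maximize $\tilde u(z)-w(z')-\frac k2|z-z'|^2$ over $Q\times Q$. Then
$$m+\tfrac k2|z_k-z_k'|^2\le\tilde u(z_k)-w(z_k').$$
The right side is bounded above, so along a subsequence $z_k$ and $z_k'$ have a common limit $\bar z=(\bar t,\bar x)$. The upper limit of the right side is at most $\tilde u(\bar z)-w(\bar z)\le m$. Consequently
$$k|z_k-z_k'|^2\to0,\qquad\tilde u(\bar z)-w(\bar z)=m>0.$$
The latter forces $\rho(\bar z)>0$, hence $\bar t>0$, and also $\bar t<T$. Thus $z_k$ and $z_k'$ are interior to $Q$ for large $k$.

Put $(\theta,p)=k(z_k-z_k')$ and $\lambda=\delta/\rho(z_k)^2\ge\delta/(NT)^2$. Maximality in each variable gives
$$(\theta-\lambda N,\ p+\lambda\nabla h(x_k))\in\partial^Du(z_k),\qquad(\theta,p)\in\partial_Dw(z_k').$$
By (4), $H(x_k,p+\lambda\nabla h(x_k))\le H(x_k,p)+\lambda$. So (2) and (3) imply
$$\theta+H(x_k,p)\ge\lambda(N-1),\qquad\theta+H(x_k',p)\le0.$$
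Subtracting, and using Lemma 3.1(b) on $K_{NT}$, we reach the contradiction
$$\frac{\delta}{(NT)^2}\le H(x_k,p)-H(x_k',p)\le Lk|z_k-z_k'|^2\to0.\qquad\square$$

**Theorem 4.1.** *Assume $(H_0)$–$(H_3)$ and let $f$ be continuous. Then $V$ is uniformly continuous on $[0,T]\times K$ for every compact $K\subseteq\Omega$. Among all continuous functions on $[0,T]\times\Omega$, it is the unique viscosity solution of*
$$V_\tau+\min_{v\in F(x)}\langle v,V_x\rangle=0\quad\text{on }(0,T)\times\Omega,\qquad V(T,\cdot)=f\quad\text{on }\Omega.$$

*Proof.* The terminal condition holds by definition. Proposition 4.1 gives the regularity and the equation. If $u$ is another solution, Proposition 4.2 gives $u\le V$ and $V\le u$. $\square$

## 5. GLOBAL UNIFORM CONTINUITY.

This section is not needed for Theorem 4.1. It deals with the remaining clause of [10, Theorem 6.1].

**5.1. Counterexamples.** In both examples $J=(-\frac\pi2,\frac\pi2)$ and the cost is the Lipschitz function $f(x)=x_2$. The map $\nabla g$ is a diffeomorphism onto $\mathbb R^2$, so $(H_0)$ holds and $\operatorname{dist}_\Omega(x,x')=|\nabla g(x)-\nabla g(x')|$.

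**Remark 5.1.** *The clause fails for both the Euclidean and the Riemannian distance.* Take
$$\Omega=\mathbb R\times J,\qquad g(x)=\tfrac12x_1^2-\log\cos x_2,\qquad F(x)=\{(0,\ \sin(x_1^2)\cos^2x_2)\}.$$
Then $(H_1)$ is clear and $G=\operatorname{diag}(1,\sec^2x_2)$. We have $|G(x)||v|\le1$ for $v\in F(x)$, and $G(x)F(x)=\{(0,\sin(x_1^2))\}$, so $(H_2)$ and $(H_3)$ hold. Along trajectories, $x_1$ is constant and $\tan x_2$ has derivative $\sin(x_1^2)$. Therefore
$$V(0,(x_1,0))=\arctan\big(T\sin(x_1^2)\big).$$
This function is not uniformly continuous, and the two distances agree on the line $x_2=0$.

**Remark 5.2.** *For the Euclidean distance, the clause can fail even when $\Omega$ is bounded.* Let $\beta:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\beta(0)=1$. Set
$$\alpha(y)=\sum_{k\ge2}\beta(y-k^2),\qquad\phi(y)=\int_0^y\Big(\frac1{1+s^2}+\frac{\alpha(s)}{\sqrt{1+s^2}}\Big)ds.$$
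Then $\phi$ is a diffeomorphism onto a bounded interval $I$. On $\Omega=I\times J$ let $g=\gamma(x_1)-\log\cos x_2$, where $\gamma'=\phi^{-1}$, and extend $g$ by taking its lower semicontinuous closure. Writing $y=\gamma'(x_1)$, define
$$F(x)=\{(0,\ \alpha(y)\cos^2x_2)\}\ \text{ on }\Omega,\qquad F(x)=\{0\}\times[0,1]\ \text{ on }\partial\Omega.$$
Then $(H_1)$ holds. For $x\in\Omega$ and $v\in F(x)$,
$$|G(x)||v|\le\max\{\alpha(y)/\phi'(y),1\}\le1+|y|,\qquad G(x)F(x)=\{(0,\alpha(y))\}.$$
As $\alpha$ is Lipschitz, $(H_2)$ and $(H_3)$ hold too. However, $V(0,(x_1,0))=\arctan(T\alpha(y))$ takes both values $0$ and $\arctan T$ arbitrarily near the right endpoint of $I$.

**5.2. Dynamics that vanish on the boundary.** In [10, Remark 6.5], $(H_2)$ is interpreted as saying that $F=\{0\}$ on $\partial\Omega$. By Remark 5.2 this is an additional assumption, and by Remark 5.1 it is not enough for unbounded sets. For bounded sets it restores the clause.

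**Proposition 5.1.** *Under the assumptions of Theorem 4.1, suppose that $\Omega$ is bounded and $F=\{0\}$ on $\partial\Omega$. Then $V$ is uniformly continuous on $[0,T]\times\Omega$ for the Euclidean distance.*

*Proof.* Let $\varepsilon>0$. By $(H_1)$, the set of $x\in\overline\Omega$ for which $F(x)$ contains a vector of norm at least $\varepsilon$ is compact. It misses $\partial\Omega$, so it lies in some $K_r$. If $h(x)>r+T$, then by Lemma 3.2(a) every $X\in S(x)$ avoids $K_r$ up to time $T$. Hence
$$|V(\tau,x)-f(x)|\le\omega_f(\varepsilon T)\qquad\forall\tau\in[0,T],\ x\in\Omega\setminus K_{r+T},$$
where $\omega_f$ is the modulus of continuity of $f$ on $\overline\Omega$. Thus $V|_{[0,T]\times\Omega}$, extended by $f$ on $[0,T]\times\partial\Omega$, is continuous on the compact set $[0,T]\times\overline\Omega$. $\square$
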